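\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The price of decentralization in a stochastic production planning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of \cite{CCP}, a factory produces $N$ goods at quadratic cost until the norm of its inventory reaches a threshold $R$. The optimal production of each good depends on the inventories of all the others. We ask how much is lost if every good is run by a manager who observes that good only. We show that the optimal inventory process is an exact mixture of processes with independent goods, the mixing variable being a shift of the clock. An explicit linear decentralized policy then exceeds the optimal total cost by less than $(\ln 2-\frac12+\frac1{6N})\sigma^2$, where $\sigma$ is the volatility, for every $N$, $R$ and initial inventory. If the initial inventory deviation is zero, or if $N\ge40$, the best decentralized policies lose less than $(\ln2-\frac12)\sigma^2$, and this constant cannot be lowered. We also determine the smallest loss for every partition of the goods into divisions, up to an error $o(1)\sigma^2$ as $N\to\infty$ which is uniform in all the other data.
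\end{abstract}

\section{Introduction}

Stochastic production planning with quadratic losses was first studied for one good; see \cite{BSVD}. Canepa, Covei and Pirvu \cite{CCP} considered $N$ goods, with production stopped when the Euclidean norm of the inventory reaches a threshold, and solved the Hamilton--Jacobi--Bellman (HJB) equation in closed form. Their solution has a mean field structure: each good is produced in proportion to its own inventory, at a common rate determined by the norm of the whole inventory. Later works treat regime switching \cite{CCP2}, other holding costs \cite{C1} and convex domains \cite{C2}. In all of them the planner observes every inventory.

We ask what this information is worth. Suppose that the goods are split among managers who cooperate but do not see each other's inventories. In particular, they cannot see how close the factory is to its threshold. We call the resulting increase of the optimal cost the \emph{price of decentralization}.

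Gaps of this kind have been estimated on a fixed finite horizon. Huang and Yang \cite{HY} proved that the total gap is $O(1)$ for linear-quadratic mean field teams. Jackson and Lacker \cite{JL} gave non-asymptotic bounds for smooth costs that are convex or satisfy smallness conditions. Lacker, Mukherjee and Yeung \cite{LMY} bounded the entropic distance from a strongly log-concave measure to the product measures. Sharp convergence rates for non-convex mean field control, in a region of strong regularity, are in \cite{CJMS}. These results do not cover the model of \cite{CCP}. There the goods interact only through a common stopping time, the horizon is unbounded, and the value function is concave. To our knowledge, no bound on the price that is uniform in $N$ and $R$ was known for this model.

We obtain such a bound, with the best constant. The starting point is that the optimally controlled goods are exactly independent once a single random shift of the clock is given (Theorem \ref{clock}). Fixing the most likely shift $s_0$ gives the decentralized policy $p_i=\tanh(t+s_0)y_i$. It loses less than $(\ln2-\frac12+\frac1{6N})\sigma^2$ for all data, although the optimal cost is unbounded. A nonlinear correction removes the term $\frac1{6N}$ when the initial deviation is zero or $N\ge40$ (Theorem \ref{bound}). We have not removed it in the remaining cases. Finally, we find the large $N$ behaviour of the price for arbitrary divisions, with a lower bound valid for all decentralized controls (Theorem \ref{asym}). It follows that $\ln2-\frac12$ is optimal.

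Several ingredients are classical. The Gaussian solutions below come from the Cameron--Martin formula \cite{CM}, and averaging them is the method of mixtures \cite{RS}. The link between quadratic control costs and relative entropy is due to F\"ollmer (see \cite{Le}). Its use for decentralized control, and the best product approximation of a Gaussian law, can be found in \cite{LMY}.

Section \ref{model} sets up the problem. Section \ref{method} contains the results and the main arguments. Section \ref{other} gives an application outside control theory and an open problem. The technical proofs are collected in an appendix.

\section{The model}\label{model}

Let $w=(w_1,\dots,w_N)$ be a Brownian motion and let $\sigma>0$. As in \cite{CCP}, inventories $y_i$ and productions $p_i$ are measured as deviations from their target levels, and
\[
dy_i(t)=p_i(t)\,dt+\sigma\,dw_i(t),\qquad y(0)=y^0,\qquad |y^0|<R .
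\]
A control $p$ is a process that is progressively measurable for the augmented filtration of $w$, with $\int_0^t|p|^2<\infty$ almost surely for every $t$. Production stops at
\[
\tau=\inf\{t>0:|y(t)|\ge R\}.
\]

Let $\mathcal D$ be a partition of $\{1,\dots,N\}$ into \emph{divisions}, and write $x_D=(x_i)_{i\in D}$. A control is \emph{$\mathcal D$-decentralized} if, for each $D\in\mathcal D$, the process $p_D$ is progressively measurable for the augmented filtration of $w_D$. Thus each manager knows the data of the problem, the time, and the whole history of his or her own division.

\subsection{The Objective}

The cost of a control is
\[
J(p)=E\int_0^\tau\big(|p(t)|^2+|y(t)|^2\big)\,dt .
\]
Let $z$ be its infimum over all controls. The price of decentralization is
\[
\Pi_{\mathcal D}=\inf\{J(p):p\text{ is }\mathcal D\text{-decentralized}\}-z .
\]
We write $\Pi$ when each division consists of one good. Merging divisions cannot raise the price, so $0\le\Pi_{\mathcal D}\le\Pi$. Our objective is to evaluate these quantities.

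\section{The Methodology}\label{method}

Put $k=N/2$ and $c_*=\ln2-\frac12=0.1931\ldots$. For $r\ge0$, let $a(r)\in[0,1)$ be the solution of
\[
r^2(1-a^2)=N\sigma^2a .
\]
This is the upper bound for the optimal production rate that appears in \cite{CCP}. Set
\[
a_0=a(|y^0|),\qquad a_1=a(R),\qquad s_0=\operatorname{artanh}a_0 .
\]
Dividing $y$, $p$ and $R$ by $\sigma$ divides all costs by $\sigma^2$. We state the theorems for general $\sigma$, but \emph{take $\sigma=1$ in the lemmas and in all proofs}.

\subsection{The Equation of the Value Function and a Hidden Clock}

Let $u$ be the radial solution of $\Delta u=\sigma^{-4}|x|^2u$ with $u(0)=1$. The optimal feedback of \cite{CCP} is $\bar p=\sigma^2\nabla\ln u$. It does not depend on $R$, so the optimal inventory can be run for all time. Let $P^*$ be its law on $C([0,\infty),\mathbb R^N)$. For $s\in\mathbb R$, let $P_s$ be the law of the $N$ independent Gaussian processes
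\[
dy_i=\tanh(t+s)\,y_i\,dt+\sigma\,dw_i,\qquad y_i(0)=y_i^0 .
\]

\begin{theorem}\label{clock}
We have $P^*=\int_{\mathbb R}P_s\,\pi(ds)$, where $\pi$ is the probability measure with density proportional to
\[
h(s,y^0),\qquad h(s,x)=(\cosh s)^{-N/2}\exp\Big(\frac{|x|^2\tanh s}{2\sigma^2}\Big).
\]
This density is largest at $s=s_0$.
\end{theorem}

\begin{proof}
Differentiation gives $\partial_sh+\frac12\Delta h=\frac12|x|^2h$. The function $h$ and its derivatives decay exponentially in $s$, locally uniformly in $x$. Integrating in $s$, we find
\begin{equation}\label{poisson}
\int_{\mathbb R}h(s,x)\,ds=C_N\,u(x),\qquad C_N=\int_{\mathbb R}(\cosh s)^{-k}ds .
\end{equation}
(This is Poisson's integral for a modified Bessel function.) In particular $\bar p$ is smooth and $|\bar p(x)|\le|x|$.

The drifts of $P_s$ and $P^*$ have linear growth. By It\^o's formula and \cite[Corollary 3.5.16]{KS}, their densities up to time $t$, with respect to Brownian motion started at $y^0$, are
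\begin{equation}\label{dens}
\frac{h(t+s,y(t))}{h(s,y^0)}\,e^{-\frac12\int_0^t|y|^2}
\qquad\text{and}\qquad
\frac{u(y(t))}{u(y^0)}\,e^{-\frac12\int_0^t|y|^2}.
\end{equation}
By (\ref{poisson}), the $\pi$-average of the first is the second. Finally,
\[
2\,\partial_s\ln h(s,y^0)=|y^0|^2(1-\tanh^2s)-N\tanh s
\]
is positive for $s<s_0$ and negative for $s>s_0$.
\end{proof}

From now on $P=P_{s_0}$. We change time and space by
\[
b=\tanh(t+s_0),\qquad \eta(b)=\frac{y(t)}{\cosh(t+s_0)} .
\]
Under $P$ we have $d\eta=dw/\cosh(t+s_0)$. Hence $\eta$ is a Brownian motion on $[a_0,1]$, and $|\eta(a_0)|^2=Na_0$. Define
\[
K(b,m)=\int_{-1}^1(1-\epsilon^2)^{k/2-1}(1+b\epsilon)^{-k}\exp\Big(\frac{\epsilon m}{2(1+b\epsilon)}\Big)d\epsilon,
\qquad \Lambda(b)=K(b,Nb),
\]
and
\[
W=\frac{|\eta(1)|^2}{N},\qquad F=\frac k2\,(W-1-\ln W)\ge0 .
\]

\begin{lemma}\label{static}
For $a_0\le b\le1$, the density of $P^*$ with respect to $P$ on the $\sigma$-field generated by $\eta$ up to time $b$ is
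\[
L_b=\frac{K(b,|\eta(b)|^2)}{\Lambda(a_0)} .
\]
Moreover,
\begin{equation}\label{L1}
L_1=\frac{\Lambda(1)}{\Lambda(a_0)}\,e^F,\qquad \Lambda(1)=\frac12\,\Gamma(k/2)\,(2e/k)^{k/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\tanh s$. In (\ref{poisson}), write the integration variable as $s+\operatorname{artanh}\epsilon$. The addition formulas give
\begin{equation}\label{ratio}
\frac{C_Nu(x)}{h(s,x)}=K\big(b,|x|^2(1-b^2)\big).
\end{equation}
Together with (\ref{dens}), this proves the first claim for $b<1$. A Gaussian integration shows that, for each $\epsilon\in(-1,1)$,
\[
(1+b\epsilon)^{-k}\exp\Big(\frac{\epsilon|\eta(b)|^2}{2(1+b\epsilon)}\Big)
\]
is a $P$-martingale on the closed interval $[a_0,1]$. By Tonelli's theorem so is $L$, which settles the case $b=1$. The substitution $v=(1-\epsilon)/(1+\epsilon)$ gives $K(1,m)=\frac12\Gamma(k/2)e^{m/4}(m/4)^{-k/2}$, and (\ref{L1}) follows.
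\end{proof}

\subsection{Verification}

We write $H(\cdot\,|\,\cdot)$ for relative entropy, and $H_\tau$ for the relative entropy of the laws of the paths stopped at $\tau$.

\begin{lemma}\label{verif}
{\rm(a)} We have $z=2\ln(u(R)/u(y^0))$. If a control $p$ gives the inventory the law $Q$, then
\begin{equation}\label{regret}
J(p)-z=E\int_0^\tau|p-\bar p(y)|^2dt\ \ge\ 2H_\tau(Q|P^*).
\end{equation}

{\rm(b)} Let $b_*\in(a_0,1]$. For $D\in\mathcal D$, let $\varphi_D$ be a continuous function of polynomial growth, bounded below by a positive constant, with $E_P\varphi_D(\eta_D(b_*))=1$. If $b_*<1$, assume also that $\varphi_D$ is smooth, with derivatives of polynomial growth. Then
\[
Q=\prod_{D\in\mathcal D}\varphi_D(\eta_D(b_*))\cdot P
\]
is the law of the inventory under a $\mathcal D$-decentralized control, for which equality holds in (\ref{regret}).
\end{lemma}

\begin{proof}
(a) Since $\Delta\ln u=|x|^2-|\bar p|^2$, It\^o's formula gives
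\[
E\int_0^{\tau\wedge t}(|p|^2+|y|^2)=2E\ln\frac{u(y(\tau\wedge t))}{u(y^0)}+E\int_0^{\tau\wedge t}|p-\bar p(y)|^2 .
\]
As $t\to\infty$, the two integrals are bounded or unbounded together. If they are bounded, It\^o's formula for $|y|^2$ gives $NE\tau\le R^2+J(p)<\infty$. This proves the value of $z$ and the equality in (\ref{regret}).

For the inequality we use F\"ollmer's bound \cite[Proposition 1]{Le}: if $v$ is progressively measurable, the law of $w+\int_0^\cdot v$ has entropy at most $\frac12E\int_0^\infty|v|^2$ relative to Wiener measure. Take $v=(p-\bar p(y))1_{[0,\tau]}$, and apply the map that sends a driving path $\tilde w$ to the solution of $dy=\bar p(y)dt+d\tilde w$, $y(0)=y^0$. This map sends Wiener measure to $P^*$, and it reproduces the controlled inventory up to $\tau$. Measurable maps do not increase relative entropy, so the inequality follows.

(b) Under $Q$ the divisions are independent. Let $\Psi_D(b,\cdot)$ be the convolution of $\varphi_D$ with the Gaussian kernel of variance $b_*-b$. By Girsanov's theorem, $y_D$ has drift
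\[
\tanh(t+s_0)\,y_D+1_{\{b<b_*\}}\nabla_{y_D}\ln\Psi_D\Big(b,\frac{y_D}{\cosh(t+s_0)}\Big).
\]
This drift is locally bounded and locally Lipschitz in $y_D$. Weak existence and pathwise uniqueness give a strong solution, hence a decentralized control. Along this solution $p-\bar p(y)$ is bounded on $[0,\tau\wedge t]$, so Girsanov's theorem yields
\[
E\int_0^{\tau\wedge t}|p-\bar p(y)|^2=2H_{\tau\wedge t}(Q|P^*)\le2H_\tau(Q|P^*).
\]
Let $t\to\infty$.
\end{proof}

\subsection{Decentralized Control}

The law $P$ is produced by the policy
\begin{equation}\label{policy}
p_i^\circ(t)=\tanh(t+s_0)\,y_i(t),\qquad i=1,\dots,N,
\end{equation}
which does not use $R$. When $y^0=0$ it is simply $p_i^\circ=\tanh(t)\,y_i$, and it does not use $N$ or $\sigma$ either. The entropy $H(P|P^*)$ depends only on $N$ and $a_0$; denote it by $G(a_0)$.

\begin{lemma}\label{Glemma}
We have $G(0)=\frac12c_*+\delta_k$ with $0<\delta_k<\frac1{24k}$, and
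\begin{equation}\label{Gprime}
G'(a)\le-\frac{k}{2(k+1)}\,a\Big(\frac{1-a}{1+a}\Big)^2,\qquad 0<a<1 .
\end{equation}
Furthermore, $L_1\ge\frac12$.
\end{lemma}

The proof is in the appendix.

\begin{theorem}\label{bound}
Let $N\ge1$, $\sigma>0$ and $|y^0|<R$.

{\rm(i)} The policy (\ref{policy}) satisfies
\[
\Pi\le J(p^\circ)-z<\Big(\ln2-\frac12+\frac1{6N}\Big)\sigma^2 .
\]

{\rm(ii)} If $y^0=0$ or $N\ge40$, then
\[
\Pi<\Big(\ln2-\frac12\Big)\sigma^2 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{verif}(b) with $\varphi_D=1$, and by Lemma \ref{Glemma},
\[
J(p^\circ)-z=2H_\tau(P|P^*)\le2G(a_0)\le2G(0)<c_*+\frac1{6N}.
\]
This is (i). Part (ii) requires a nonlinear policy, which is constructed in the appendix.
\end{proof}

\begin{remark}
Since $L_1\ge\frac12$, the optimal inventory and the inventory under $p^\circ$ can be coupled so that, with probability at least $\frac12$, they agree in all $N$ coordinates at all times.
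\end{remark}

\begin{remark}
The zero control is proposed in \cite{CCP} as an approximation for large $N$. Unlike $p^\circ$, it is not good uniformly in $R$. For $y^0=0$, It\^o's formula for $|y|^4$ gives $J(0)=R^4/(2(N+2)\sigma^2)$, while $|\bar p(x)|\le|x|$ gives $z\le R^2$. So for $R^2=3N\sigma^2$ the loss of the zero control grows linearly in $N$.
\end{remark}

\subsection{Asymptotic Analysis}

Define
\[
\kappa=\frac{a_1^2-a_0^2}{1+a_1^2}\in\Big(0,\frac12\Big),\qquad
\omega_D=\frac{2a_0}{a_0+a_1}\,\frac{|y_D^0|^2}{|y^0|^2}+\frac{a_1-a_0}{a_0+a_1}\,\frac{|D|}N ,
\]
where the first term of $\omega_D$ is $0$ if $y^0=0$. The weights $\omega_D$ are additive in $D$ and sum to one. Put
\[
\Phi_{\mathcal D}=\sum_{D\in\mathcal D}\ln(1-\kappa\omega_D)-\ln(1-\kappa).
\]

\begin{theorem}\label{asym}
As $N\to\infty$, uniformly in $\sigma$, $R$, $y^0$ and $\mathcal D$,
\[
\frac{\Pi_{\mathcal D}}{\sigma^2}=\Phi_{\mathcal D}+o(1),\qquad
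\frac{J(p^\circ)-z}{\sigma^2}=-\ln(1-\kappa)-\kappa+o(1).
\]
\end{theorem}

For the proof, let $\beta=\tanh(\tau+s_0)$ be the exit time on the new clock. For a set $D$ of goods, let
\[
\zeta_D(b)=\frac{|\eta_D(b)|^2-E_P|\eta_D(b)|^2}{\sqrt{2N}} .
\]
This is a $P$-martingale with variance
\[
v_D(b)=\frac{2|\eta_D(a_0)|^2(b-a_0)+|D|(b-a_0)^2}{N}.
\]
In particular $v_D(a_1)=\kappa\omega_D(1+a_1^2)$. We write $\zeta$ when $D$ is the set of all goods. Then $|\eta(b)|^2=Nb+\sqrt{2N}\,\zeta(b)$, and $\zeta(b)$ has variance $b^2-a_0^2$.

\begin{lemma}\label{local}
Consider any sequence of data with $N\to\infty$, and deterministic times $b=b_N\in[a_0,1]$. Under $P$ the following hold.

{\rm(a)} If $v_D(b)\to v$, then $\zeta_D(b)$ converges in law to $\mathcal N(0,v)$.

{\rm(b)} In probability,
\[
\ln L_b-\frac12\ln\frac{1+a_0^2}{1+b^2}-\frac{\zeta(b)^2}{2(1+b^2)}\to0 .
\]

{\rm(c)} In probability, $\beta-a_1\to0$ and $\ln L_\beta-\ln L_{a_1}\to0$.
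\end{lemma}

This lemma is also proved in the appendix.

\begin{proof}[Proof of Theorem \ref{asym}]
We argue along a sequence of data with $N\to\infty$. We pass to subsequences along which the finitely many bounded parameters in use converge, and in limiting formulas we keep the same names for their limits. We use repeatedly that $-x^2\le\ln(1-x)+x\le0$ on $[0,\frac12]$.

\emph{Upper bound.} Fix $m\ge0$. Let $D_1,\dots,D_m$ be the divisions of largest weight, adding empty ones if necessary, and let $D_0$ be the union of the others. Put $\omega_j=\omega_{D_j}$ and $\xi_j=\zeta_{D_j}(a_1)/\sqrt{1+a_1^2}$. Under $P$ the $\xi_j$ are independent and asymptotically $\mathcal N(0,\kappa\omega_j)$. By Lemma \ref{local},
\begin{equation}\label{Lbeta}
\ln L_\beta=\tfrac12\ln(1-\kappa)+\tfrac12(\xi_0+\dots+\xi_m)^2+o_P(1).
\end{equation}
Also $L_\beta\ge\frac12$, by Lemma \ref{Glemma} and optional stopping.

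Fix $\lambda>0$ and put $\chi(x)=\frac12x^2/(1+x^2/\lambda)$. Apply Lemma \ref{verif}(b) with $b_*=a_1$, with $\varphi_{D_j}$ proportional to $e^{\chi(\xi_j)}$ for $1\le j\le m$, and with $\varphi_D=1$ for the other divisions. We obtain a decentralized control $p$ with
\[
J(p)-z\le2H(Q|P)-2E_Q\ln L_\beta .
\]
The density $dQ/dP$ is bounded uniformly in $N$, so (\ref{Lbeta}) also holds under $Q$. Under $Q$, the $\xi_j$ converge in law to independent symmetric variables $\hat\xi_j$, and $E\hat\xi_0^2=\kappa\omega_0$. Let $Z_j\sim\mathcal N(0,\kappa\omega_j)$. Fatou's lemma gives
\[
\limsup\,(J(p)-z)\le-\ln(1-\kappa)-\kappa\omega_0
+\sum_{j=1}^m\Big(E\big[2\chi(\hat\xi_j)-\hat\xi_j^2\big]-2\ln Ee^{\chi(Z_j)}\Big).
\]
Now $2\chi(x)\le x^2$, and $Ee^{\chi(Z_j)}\uparrow(1-\kappa\omega_j)^{-1/2}$ as $\lambda\to\infty$. Hence
\[
\limsup\Pi_{\mathcal D}\le-\ln(1-\kappa)-\kappa\omega_0+\sum_{j=1}^m\ln(1-\kappa\omega_j).
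\]
For $m\ge1$, each division inside $D_0$ has weight at most $1/m$. Thus $\limsup(\Pi_{\mathcal D}-\Phi_{\mathcal D})\le1/m$, and $m$ is arbitrary. For $m=0$ the control is $p^\circ$, and we get the upper bound for $J(p^\circ)-z$.

\emph{Lower bound.} Fix $m\ge1$. Merge the divisions of weight at most $1/m$ into groups of weight in $(1/m,2/m]$, with at most one lighter group left over. This does not raise $\Pi_{\mathcal D}$, changes $\Phi_{\mathcal D}$ by at most $2/m$, and leaves at most $m+1$ divisions. It therefore suffices to treat a fixed number $n$ of divisions $D_1,\dots,D_n$. We may assume that $|D_j|/N$ and $|\eta_{D_j}(a_0)|^2/N$ converge. If $\kappa\to0$ there is nothing to prove. Otherwise, fix $b$ strictly between the limits of $a_0$ and $a_1$, and put
\[
\xi=\Big(\frac{\zeta_{D_j}(b)}{\sqrt{1+b^2}}\Big)_{j\le n},\qquad
\kappa_j=\lim\frac{v_{D_j}(b)}{1+b^2},\qquad \bar\kappa=\sum_j\kappa_j\le\frac12 .
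\]
Let $\gamma_j=\mathcal N(0,\kappa_j)$. By Lemma \ref{local}, under $P$ the pair $(\xi,L_b)$ converges in law to
\[
\Big(x,\ \sqrt{1-\bar\kappa}\;e^{(x_1+\dots+x_n)^2/2}\Big),\qquad x\sim\gamma_1\otimes\dots\otimes\gamma_n .
\]
The second component has mean one, so the variables $L_b$ are uniformly integrable. It follows that the $P^*$-law of $\xi$ converges to
\[
\nu^*=\sqrt{1-\bar\kappa}\;e^{(x_1+\dots+x_n)^2/2}\,\gamma_1\otimes\dots\otimes\gamma_n .
\]
It also follows, from Lemma \ref{local}(c), that the event $A=\{\beta>b\}$ satisfies $P^*(A)\to1$.

Take decentralized controls with $J(p)-z\le\Pi_{\mathcal D}+1/N$, and let $Q$ be the laws of their inventories. By (\ref{regret}) and Theorem \ref{bound}(i), $H_\tau(Q|P^*)$ is bounded. For any event $B$ determined by the stopped path,
\[
Q(B)\ln\frac1{P^*(B)}\le H_\tau(Q|P^*)+\ln2 .
\]
Both $A$ and $\xi1_A$ are determined by the stopped path. Hence $Q(A)\to1$, and the $Q$-laws of $\xi1_A$ are tight. The coordinates of $\xi$ are independent under $Q$, so any limit point $\nu$ is a product measure. Relative entropy is lower semicontinuous, and therefore
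\[
\liminf\Pi_{\mathcal D}\ge2H(\nu|\nu^*).
\]

Since this entropy is finite, $\nu$ has finite second moments, and the coordinates with $\kappa_j=0$ vanish and may be omitted. Let $m_j$ be the mean of the $j$th marginal of $\nu$, and let $\tilde\nu_j$ be that marginal after centering. Then
\[
2H(\nu|\nu^*)=-\ln(1-\bar\kappa)+\sum_j\Big(2H(\tilde\nu_j|\gamma_j)-\int x^2d\tilde\nu_j\Big)
+\sum_j\frac{m_j^2}{\kappa_j}-\Big(\sum_jm_j\Big)^2 .
\]
The last two terms have a nonnegative sum, by the Cauchy--Schwarz inequality. By the Gibbs variational principle, the $j$th term of the first sum is at least $-2\ln\int e^{x^2/2}d\gamma_j=\ln(1-\kappa_j)$. As $b$ increases to $\lim a_1$, we have $\kappa_j\to\kappa\omega_{D_j}$. Thus $\liminf(\Pi_{\mathcal D}-\Phi_{\mathcal D})\ge0$.

Finally, $J(p^\circ)-z$ is invariant under rotations of $y^0$. Rotate $y^0$ so that its coordinates are equal. Then each good has weight $1/N$, and
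\[
J(p^\circ)-z\ge\Pi=-\ln(1-\kappa)-\kappa+o(1).\qedhere
\]
\end{proof}

\begin{corollary}\label{sharp}
The constant in Theorem \ref{bound} is the best possible. For every $\sigma>0$,
\[
\sup_{N\ge1,\ R>0,\ y^0=0}\Pi\ =\ \sup_{N\ge40,\ |y^0|<R}\Pi\ =\ \Big(\ln2-\frac12\Big)\sigma^2 .
\]
Moreover, if $N\to\infty$ and $\max_D\omega_D\to0$, then $J(p^\circ)-z=\Pi_{\mathcal D}+o(1)\sigma^2$.
\end{corollary}

\begin{proof}
Take $y^0=0$, $N\to\infty$ and $R^2/(N\sigma^2)\to\infty$. Then $\kappa\to\frac12$ and every weight equals $1/N$, so $\Pi/\sigma^2\to c_*$. Combine this with Theorem \ref{bound}(ii). The last claim follows by comparing the two formulas of Theorem \ref{asym}.
\end{proof}

\subsection{Numerical Values}

Let $y^0=0$, $N\to\infty$ and $R^2/(N\sigma^2)\to\infty$. For $n$ divisions of equal size, Theorem \ref{asym} gives $\Pi_{\mathcal D}/\sigma^2\to\ln2+n\ln(1-\frac1{2n})$.
\[
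\begin{array}{c|cccccc}
n&1&2&3&5&10&\infty\\\hline
\lim\Pi_{\mathcal D}/\sigma^2&0&0.118&0.146&0.166&0.180&0.193
\end{array}
\]
In this regime, splitting the factory into two halves already costs $\sigma^2\ln\frac98$. This is about $61\%$ of the price of complete decentralization.

\section{Other Applications}\label{other}

The same estimates control the mean field approximation of the probability measures
\[
\nu_x(d\xi)\ \propto\ |\xi|^{-N/2}\,e^{x\cdot\xi-|\xi|^2/4}\,d\xi,\qquad x\in\mathbb R^N .
\]
Their densities are singular at the origin and are not log-concave, so the bounds of \cite{LMY} do not apply.

\begin{theorem}
For every $N$ and every $x\in\mathbb R^N$, there is a Gaussian product measure $\nu$ with $H(\nu|\nu_x)<\frac12c_*+\frac1{12N}$. If $x=0$ or $N\ge40$, there is a product measure $\nu$ with $H(\nu|\nu_x)<\frac12c_*$.
\end{theorem}

\begin{proof}
Take $y^0=x$ and $\xi=\eta(1)\sqrt{(1+a_0)/(1-a_0)}$. By (\ref{L1}), the $P^*$-law of $\xi$ is $\nu_x$. Let $\nu$ be the law of $\xi$ under $P$ for the first claim, and under the measure $Q$ of Section \ref{proofii} for the second. The second claim is trivial when $N=1$.
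\end{proof}

We leave one range of parameters open.

\begin{problem}
Does $\Pi<(\ln2-\frac12)\sigma^2$ also hold when $y^0\ne0$ and $2\le N\le39$?
\end{problem}

\section{Appendix}

Write $a=a_0$. Under $P$, the variables $g_i=\eta_i(1)^2/(2(1-a))$ are independent. Put $\theta_i=\eta_i(a)^2/(2(1-a))$, and let $\gamma$ be the Gamma law of shape $\frac12$ and scale $1$. Then $g_i$ has law $e^{-\theta_i}\cosh(2\sqrt{\theta_ix})\,\gamma(dx)$, and
\begin{equation}\label{laplace}
E_Pe^{-tg_i}=(1-v)^{1/2}e^{-\theta_iv},\qquad v=\frac t{1+t}.
\end{equation}
The sum $g=\sum_ig_i$ has a Gamma law with random shape $k+M$, where $M$ is Poisson with mean $\theta=\sum_i\theta_i=ka/(1-a)$. Also $W=g/(k+\theta)$, so $E_PW=1$.

\subsection{Proof of Lemma \ref{Glemma}}

Let $\psi=\Gamma'/\Gamma$. By (\ref{L1}),
\begin{equation}\label{Gformula}
G(a)=\ln\frac{\Lambda(a)}{\Lambda(1)}+\frac k2\big(E\psi(k+M)-\ln(k+\theta)\big).
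\end{equation}

\emph{The value at $0$.} Binet's formula says that
\[
\ln\Gamma(x)=(x-\tfrac12)\ln x-x+\tfrac12\ln2\pi+\mu(x),
\]
where $\mu$ is the Laplace transform of a function with values in $(0,\frac1{12})$. Hence $0<-\mu'(x)<\frac1{12x^2}$ and $0<\mu''(x)<\frac1{6x^3}$. Since $\Lambda(0)=2^{k-1}\Gamma(k/2)^2/\Gamma(k)$, we get
\begin{equation}\label{binet}
\ln\frac{\Lambda(0)}{\Lambda(1)}=\frac12\ln2+\mu(k/2)-\mu(k),\qquad
\frac k2\big(\ln k-\psi(k)\big)=\frac14-\frac k2\mu'(k).
\end{equation}
Therefore $G(0)=\frac12c_*+\delta_k$, where
\[
\delta_k=\mu(k/2)-\mu(k)+\frac k2\mu'(k)=\int_{k/2}^k\Big(x-\frac k2\Big)\mu''(x)\,dx\in\Big(0,\frac1{24k}\Big).
\]

\emph{The derivative.} Put $q=|y^0|^2/2=ka/(1-a^2)$, and let $\rho=d\ln u/dq$ be the optimal production rate at $y^0$. The equation for $u$ becomes
\[
\frac{d\rho}{dq}=1-\rho^2-\frac{k\rho}q=(a-\rho)\Big(\frac1a+\rho\Big).
\]
Let $X(a)=a-\rho$. We have $dq/da=k(1+a^2)/(1-a^2)^2$. Dropping a nonnegative term in $X^2$, we find
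\[
X'\ge1-\frac{kX}{A_1},\qquad A_1=\frac{a(1-a^2)^2}{(1+a^2)^2},\qquad X(0)=0 .
\]
By (\ref{ratio}) and Theorem \ref{clock}, $\Lambda(a)=C_Nu(y^0)/\max_sh(s,y^0)$. Hence $d\ln\Lambda/dq=-X$.

Next let $f(\theta)=E\frac1{k+M}$, which is the derivative of $E\psi(k+M)$ in $\theta$. The standard Poisson identities give
\[
f'=-E\frac1{(k+M)(k+M+1)},\qquad \theta f'+(k+\theta)f=1 .
\]
Put $Y(a)=k\big(f-\frac1{k+\theta}\big)$. Since $\theta/(k+\theta)=a$, we have $Y=-kaf'$, and Jensen's inequality yields
\begin{equation}\label{Ylow}
Y\ge\frac{ka}{(k+\theta)(k+\theta+1)}\ge\frac{a(1-a)^2}{k+1}.
\end{equation}
Using $d\theta/da=k/(1-a)^2$, we also find
\[
Y'=1-\frac{kY}{A_2},\qquad A_2=a(1-a)^2,\qquad Y(0)=0 .
\]
Now $A_2\le A_1$ and $Y\ge0$, so $(X-Y)'\ge-k(X-Y)/A_1$. Thus $X-Y$ increases wherever it is negative. As it vanishes at $0$, we conclude that $X\ge Y$. Differentiating (\ref{Gformula}) gives
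\[
G'(a)=-\frac k{(1-a)^2}\Big(\frac{1+a^2}{(1+a)^2}X-\frac Y2\Big)\le-\frac{kY}{2(1+a)^2},
\]
and (\ref{Gprime}) follows from (\ref{Ylow}).

Since $X\ge0$, the function $\Lambda$ is nonincreasing on $[0,1)$. By (\ref{L1}) and (\ref{binet}),
\[
L_1\ge\frac{\Lambda(1)}{\Lambda(0)}\ge2^{-1/2}e^{-1/(12k)}>\frac12 .\eqno\square
\]

\subsection{Proof of Theorem \ref{bound}(ii)}\label{proofii}

For $N=1$ the price is zero, so let $k\ge1$. By Lemma \ref{verif}(b), it is enough to find a measure $Q$ of the form given there, with one factor for each good, such that $H(Q|P^*)<\frac12c_*$.

\emph{Step 1: a family of perturbations.} Let $\ell_n$ be the Laguerre polynomials of parameter $-\frac12$. They form an orthogonal basis of $L^2(\gamma)$. With $v$ as in (\ref{laplace}), and with $(x)_n$ the rising factorial,
\[
\int\ell_n^2\,d\gamma=c_n:=\frac{(1/2)_n}{n!},\qquad\int\ell_n(x)e^{-tx}\gamma(dx)=c_nv^n(1-v)^{1/2}.
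\]
For a set $I$ of integers $n\ge2$, put
\begin{gather*}
d_n=\frac k2\int_0^1v^{n-1}(1-v)^{k-1}dv=\frac k2\,\frac{(n-1)!}{(k)_n},\\
\phi=\sum_{n\in I}d_n\ell_n,\qquad S(v)=\sum_{n\in I}d_nc_nv^n,\qquad V=\sum_{n\in I}d_n^2c_n .
\end{gather*}
Suppose that $\phi$ is continuous on $[0,\infty)$, has polynomial growth, and satisfies $\phi\ge-m$ for some $m\in(0,1)$. For $0<\lambda\le1$, define
\[
Q=\prod_{i=1}^N\varphi_i\cdot P,\qquad\varphi_i=1+\frac{\lambda\,\phi(g_i)}{\cosh(2\sqrt{\theta_ig_i})}.
\]
As $\phi$ is orthogonal in $L^2(\gamma)$ to affine functions, $E_P\varphi_i=1$ and $E_QW=1$.

The Taylor series of $(1+x)\ln(1+x)$ on $[-m,0]$, together with the bound $x+x^2/2$ for $x\ge0$, gives
\[
(1+x)\ln(1+x)\le x+C_mx^2\quad(x\ge-m),\qquad C_m=\frac12+\frac m6+\frac{m^2}{12(1-m)} .
\]
Consequently
\[
H(Q|P)\le C_m\lambda^2V\sum_ie^{-\theta_i}.
\]
Next, $E_Qe^{-tg_i}=(1-v)^{1/2}\big(e^{-\theta_iv}+\lambda e^{-\theta_i}S(v)\big)$ and $S\ge0$. Multiplying over $i$ and discarding nonnegative terms, we get
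\[
E_Qe^{-tg}-E_Pe^{-tg}\ge\lambda(1-v)^ke^{-\theta v}S(v)\sum_ie^{-\theta_i}.
\]
We now use
\begin{equation}\label{frullani}
\ln g=\int_0^\infty(e^{-t}-e^{-tg})\frac{dt}t,\qquad\frac{dt}t=\frac{dv}{v(1-v)} .
\end{equation}
This gives
\[
E_QF-E_PF\ge\lambda U\sum_ie^{-\theta_i},\qquad U=\frac k2\int_0^1(1-v)^{k-1}e^{-\theta v}S(v)\frac{dv}v .
\]
By (\ref{L1}), $H(Q|P^*)=G(a)+H(Q|P)-(E_QF-E_PF)$. Therefore
\begin{equation}\label{gain}
H(Q|P^*)\le G(a)-\big(\lambda U-C_m\lambda^2V\big)\sum_ie^{-\theta_i}.
\end{equation}
The term $n=2$ contributes $3k/(16(k+1)^2)$ to $NV$.

\emph{Step 2: the case $y^0=0$.} Here $a=\theta=0$, so $U=V$. Take $\lambda=1$ and $I=\{2,3,\dots\}$. We claim that
\[
\phi(g_1)=E_P[F\,|\,g_1]-E_PF .
\]
By (\ref{frullani}), $-\frac k2E_P[\ell_n(g_1)\ln g]=c_nd_n$ for $n\ge1$. The term $\frac k2W=g/2$ of $F$ is orthogonal to $\ell_n(g_1)$ for $n\ge2$. For $n=1$ it contributes $-\frac14=-c_1d_1$. This proves the claim.

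Thus $\phi$ is continuous and grows at most linearly. Since $F\ge0$, (\ref{binet}) gives
\[
\phi\ge-E_PF\ge-\frac14-\frac1{24k}\ge-\frac7{24}.
\]
As $C_{7/24}<0.56$, (\ref{gain}) reduces the proof to the inequality $0.44\,NV>\delta_k$. For $N\ge5$ the term $n=2$ is enough, because
\[
0.44\cdot\frac{3k}{16(k+1)^2}\ge0.44\cdot\frac3{16}\cdot\frac{25}{49}\cdot\frac1k>\frac1{24k}.
\]
For $N=2,3,4$ we keep the terms $2\le n\le5$, for which $c_n=\frac38,\frac5{16},\frac{35}{128},\frac{63}{256}$.
\[
\begin{array}{c|c|c|c|c}
N&d_2,\ d_3,\ d_4,\ d_5&V>&0.44\,NV>&\delta_k<\\\hline
2&1/4,\ 1/6,\ 1/8,\ 1/10&0.0388&0.0341&0.0338\\
3&1/5,\ 4/35,\ 8/105,\ 64/1155&0.0214&0.0282&0.0278\\
4&1/6,\ 1/12,\ 1/20,\ 1/30&0.0135&0.0237&0.0209
\end{array}
\]
The last column uses $\delta_k<1/(24k)$ for $N=3,4$. For $N=2$ it uses the exact value $\delta_1=\frac12\ln\pi+\frac12\psi(1)-\frac14=0.03375\ldots$.

\emph{Step 3: the case $N\ge40$.} Now $k\ge20$. If $a\ge\frac18$, then (\ref{Gprime}) gives
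\[
G(0)-G(a)\ge\frac k{4(k+1)}\cdot\frac1{64}\cdot\frac{49}{81}>0.0022>\frac1{24k},
\]
so $Q=P$ suffices.

If $a<\frac18$, take $I=\{2\}$. Then $d_2=1/(2(k+1))$ and $\ell_2(x)=\frac12x^2-\frac32x+\frac38\ge-\frac34$. So we may take $m=\frac1{56}$, for which $C_m<0.504$. The ratio $U/V$ is the mean of $e^{-\theta v}$ under the Beta law with parameters $(2,k)$. Choose $\lambda=e^{-2\theta/(k+2)}$. Jensen's inequality gives $U\ge\lambda V$ and $\sum_ie^{-\theta_i}\ge Ne^{-\theta/N}$. Since $\theta/k=a/(1-a)\le\frac17$, we have $\lambda^2e^{-\theta/N}\ge e^{-9/14}$. The quantity subtracted in (\ref{gain}) is therefore at least
\[
0.496\cdot\frac{3k}{16(k+1)^2}\,e^{-9/14}\ \ge\ 0.496\cdot\frac3{16}\cdot\frac{400}{441}\cdot\frac{e^{-9/14}}k\ >\ \frac{0.044}k\ >\ \delta_k .
\]
As $G(a)\le G(0)$, the proof is complete.\hfill$\square$

\subsection{Proof of Lemma \ref{local}}

(a) We have $|D|\le N$ and $|\eta_D(a_0)|^2\le N$. By the cumulant formula for noncentral chi-square laws, the $r$th cumulant of $\zeta_D(b)$ is $O(N^{1-r/2})$. So all cumulants of order $r\ge3$ tend to zero.

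(b) We show that, uniformly for $b\in[0,1]$ and $\zeta$ in a bounded set,
\begin{equation}\label{Kasym}
\sqrt k\,K\big(b,Nb+\sqrt{2N}\zeta\big)\to\sqrt{\frac{2\pi}{1+b^2}}\,\exp\Big(\frac{\zeta^2}{2(1+b^2)}\Big).
\end{equation}
Substitute $\epsilon=x/\sqrt k$ and put $T=1/(1+b\epsilon)$. The integrand becomes
\[
(1-x^2/k)^{k/2-1}\exp\big(-k(T-1-\ln T)+\zeta xT\big),\qquad|x|<\sqrt k .
\]
It converges to $\exp(-\frac12(1+b^2)x^2+\zeta x)$, uniformly for bounded $x$. If $T\ge4$, then $T-1-\ln T\ge T/4$, so the exponent in the second factor is negative for large $k$. If $T\le4$, that exponent is at most $4|\zeta x|$. For large $k$ the integrand is thus dominated by $\exp(-x^2/4+4|\zeta x|)$, which proves (\ref{Kasym}).

By Doob's inequality, $\sup_b|\zeta(b)|$ is bounded in $L^2$. Lemma \ref{static} and (\ref{Kasym}) now give (b), uniformly in $b\in[a_0,1]$.

(c) Since $\eta(1)\neq0$ almost surely, we have $\beta<1$ and $|\eta(\beta)|^2=R^2(1-\beta^2)$. Equivalently,
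\[
\beta-a_1\frac{1-\beta^2}{1-a_1^2}=-\frac{\zeta(\beta)}{\sqrt k}.
\]
As a function of $\beta\in[0,1]$, the left side vanishes at $a_1$ and has derivative at least $1$. Hence $|\beta-a_1|\le\sup_b|\zeta(b)|/\sqrt k\to0$ in probability.

On an interval of length $\delta$, the increment of the martingale $\zeta$ has variance at most $2\delta$. Doob's inequality then gives $\zeta(\beta)-\zeta(a_1)\to0$ in probability. The uniform version of (b) finishes the proof.\hfill$\square$

\end{document}
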